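# Cubic Inner-product Kernels Attain the Low-degree Threshold for Clustering Concentrated Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ points in dimension $p$, with $n/p\to\gamma$, drawn from two classes. The class laws lie on a sphere, have covariance close to the identity and satisfy a Poincaré inequality; their coordinates may be dependent and non-Gaussian. We determine the phase transition of spectral clustering with the kernel $f(x_i^{\mathsf T}x_j/\sqrt p)$. It depends on the class differences $\Delta_1,\Delta_2,\Delta_3$ of the first *three* cumulants, and on no others. For centered and balanced mixtures, an explicit cubic kernel beats chance once $n\sum_{k\le3}\|\Delta_k\|_F^4/(k!\,p^k)$ exceeds one. Our main result is a converse for each such mixture and each $\gamma$: below this threshold, no polynomial of degree up to $p^\delta$ in the inner products correlates with the classes, even if it is designed with knowledge of both laws. Exhaustive search can nevertheless succeed there.

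## 1 Introduction

Large dimensional analyses of kernel methods usually find that only means and covariances matter. For kernels such as $f(x_i^{\mathsf T}x_j/p)$ this follows from a Taylor expansion [EK10], for Gaussian mixtures [CBG16] as well as for concentrated vectors [STC19].

One may hope for more from $f(x_i^{\mathsf T}x_j/\sqrt p)$, which uses the whole function $f$. For independent coordinates, its limiting spectrum was found in [CS13, DV13] and its norm in [FM19, KNH24]. For general distributions, the norm bounds of [KRM25] hold up to logarithmic factors. Liao and Couillet [LC19] studied this kernel when the two classes are affine images of one vector with i.i.d. entries. They concluded that it again sees only two moments, and that $f$ enters through three numbers. The phase transition for classes differing in their means was obtained in [LCM21], and quadratic spikes of conjugate kernels were studied in [CWKM26]. Higher moments are known to affect kernel two-sample tests [YZ23].

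Two questions lie behind this work. What can a nonlinear kernel see in a general mixture? Can another efficient method see what the kernel misses? For Gaussian mixtures, the second question has information-theoretic answers [BMV+18] and answers in terms of low-degree polynomials [EGV24, CV26]. The available low-degree bounds for estimation [SW22, SoW25] rest on explicit noise models with independent entries.

We answer both questions for concentrated classes. Kernels see exactly three cumulants (Proposition 1 and Theorem 1). The best kernel is a cubic polynomial (Corollary 1). No rotation-invariant polynomial of degree $p^\delta$ has a lower threshold (Theorem 2). To our knowledge, this is the first sharp low-degree threshold for clustering that holds law by law over a nonparametric family.

Section 2 sets up the model, Section 3 states the results and the ideas behind them, Section 4 derives the optimal kernel, and Section 5 concludes. The proofs are in the appendices.

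*Notations.* $\|\cdot\|$ is the Euclidean or operator norm. For tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the entrywise inner product and norm. A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. We write $\zeta$ for a standard normal variable, and "w.h.p." for "with probability tending to one". Random quantities converge in probability. Constants $C,c>0$ do not depend on $p$.

## 2 System model and preliminaries

### 2.1 Basic setting

The points $x_1,\dots,x_n\in\mathbb R^p$ are i.i.d. Each belongs to class $\mathcal C_a$, $a\in\{1,2\}$, with fixed probability $\pi_a>0$, and then has law $\mathcal P_a$. Its label $y_i$ is $\sqrt{\pi_2/\pi_1}$ in $\mathcal C_1$ and $-\sqrt{\pi_1/\pi_2}$ in $\mathcal C_2$, so that $\mathbb Ey_i=0$ and $\mathbb Ey_i^2=1$.

Let $\kappa_1^a=\mu_a$ be the mean of $\mathcal P_a$, let $I+\kappa_2^a$ be its covariance, and let $\kappa_k^a$, $k\ge3$, be its $k$-th cumulant tensor. Set
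$$\bar\kappa_k=\pi_1\kappa_k^1+\pi_2\kappa_k^2,\qquad \Delta_k=\sqrt{\pi_1\pi_2}\,(\kappa^1_k-\kappa^2_k).$$
The class with label $y$ then has $\kappa_k^a=\bar\kappa_k+y\Delta_k$.

**Assumption 1 (Concentrated classes).** As $p\to\infty$:

1. $n/p\to\gamma\in(0,\infty)$;
2. $\mathcal P_a$ is supported on $\{\|x\|^2=p\}$, and $\operatorname{Var}_{\mathcal P_a}h\le C_0\,\mathbb E_{\mathcal P_a}\|\nabla h\|^2$ for all $h\in C^1(\mathbb R^p)$;
3. $\|\mu_a\|=O(1)$ and $\|\kappa_2^a\|=O(p^{-1/4})$;
4. $\|\Delta_k\|_F^2/\sqrt{k!\,p^{k-1}}\to s_k$ for $k=1,2,3$.

The rates in item 3 are those of [LC19]. The ratios in item 4 are automatically bounded, by item 3 and Lemma 1. The signal-to-noise ratio of the mixture is
$$\lambda=\gamma\,(s_1^2+s_2^2+s_3^2)=\lim\ n\sum_{k=1}^3\frac{\|\Delta_k\|_F^4}{k!\,p^k}.$$

**Remark 1 (Normalized data).** Suppose the raw classes satisfy the Poincaré inequality, item 3 and $\operatorname{tr}\kappa_2^a=O(\sqrt p)$. The Poincaré inequality holds, for example, for strongly log-concave laws and for Lipschitz images of vectors with i.i.d. Gaussian or exponential entries. Rescale each point to norm $\sqrt p$. After a modification on an event of probability $O(e^{-c\sqrt p})$, the new laws satisfy items 2 and 3. The $s_k$ are unchanged and Assumption 2 below is preserved (Appendix A).

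**Assumption 2 (Centering and balance).** For some $\epsilon>0$, $\|\bar\kappa_1\|=O(p^{-\epsilon})$ and $\langle\bar\kappa_k,\Delta_k\rangle=O(p^{(k-1)/2-\epsilon})$ for $k=2,3$.

For equal proportions, balance says that $\kappa_k^1$ and $\kappa_k^2$ have nearly equal norms. It plays the role of equal average degrees in community detection; see Remark 2.

### 2.2 Kernel matrices

Let $\xi_{ij}=x_i^{\mathsf T}x_j/\sqrt p$ and
$$K=\{1_{i\ne j}\,f(\xi_{ij})/\sqrt p\}_{i,j=1}^n .$$
Let $\bar K$ be obtained from $K$ by subtracting its average entry from every entry. Let $P_k$ be the orthonormal Hermite polynomials, and put $a_k=\mathbb E[f(\zeta)P_k(\zeta)]$, $\nu=\mathbb Ef(\zeta)^2$ and $\omega=\nu-a_1^2$.

**Assumption 3 (Kernel).** $f$ is $C^1$ with a polynomially bounded derivative, and $a_0=0$, $a_1\ge0$, $\nu>0$.

## 3 Theoretical results

### 3.1 Information-plus-noise decomposition of $K$

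Condition on the labels and write $z_i=x_i-\mu_a$ for $x_i\in\mathcal C_a$. For a function $\psi$, let $\hat\psi(x_i,x_j)$ be $\psi(\xi_{ij})$ centered in each of its two arguments. The noise matrix is $K_N=\{1_{i\ne j}\,\hat f(x_i,x_j)/\sqrt p\}$.

**Proposition 1 (Three cumulants).** Under Assumptions 1 and 3, $\|K-K_N-K_I\|\to0$, where for $x_i\in\mathcal C_a$ and $x_j\in\mathcal C_b$,
$$[K_I]_{ij}=\frac{a_1}p\big(\mu_a^{\mathsf T}z_j+\mu_b^{\mathsf T}z_i\big)+\frac1p\sum_{k=1}^3a_k\frac{\langle\kappa_k^a,\kappa_k^b\rangle}{\sqrt{k!\,p^{k-1}}}.$$

The sum stops at three because the Poincaré inequality forces $\|\kappa_k^a\|_F^2=O(p)$ at every order. This is exactly the size needed for a spike when $k=3$, and too small when $k\ge4$.

**Remark 2 (On balance).** Suppose $\langle\bar\kappa_k,\Delta_k\rangle/\sqrt{k!\,p^{k-1}}\to t\neq0$ for $k=2$ or $3$, and take $f=P_k$. The entries of $K_N$ above the diagonal are uncorrelated, so $y^{\mathsf T}K\mathbf 1/n\to\gamma t$ and $\|K\mathbf 1\|^2=O(n)$ in probability. The row sums then correlate with $y$ for every $\gamma$, and there is no threshold.

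### 3.2 Phase transition of kernel spectral clustering

For $0<g<1/(a_1\gamma)$, define
$$\Lambda(g)=\frac1g+\gamma g\Big(\frac{a_1^2}{1-a_1\gamma g}+\omega\Big),\qquad \Omega(g)=\frac1g-\gamma\Big(\frac{a_1s_1}{1-a_1\gamma g}+a_2s_2+a_3s_3\Big).$$
The function $\Lambda$ is strictly convex and has a minimizer $g_*$. Its minimum is the right edge of the limiting law of [CS13]. The function $\Omega$ decreases strictly from $+\infty$.

**Theorem 1 (Phase transition).** Let Assumptions 1–3 hold, and let $v$ be a unit top eigenvector of $\bar K$.

* If $\Omega(g_*)\ge0$, then $\lambda_{\max}(\bar K)\to\Lambda(g_*)$ and $(v^{\mathsf T}y)^2/n\to0$.
* If $\Omega(g_*)<0$, let $\hat g<g_*$ be the zero of $\Omega$. Then $\lambda_{\max}(\bar K)\to\Lambda(\hat g)$ and $(v^{\mathsf T}y)^2/n\to\Lambda'(\hat g)/\Omega'(\hat g)>0$.

The proof (Appendix C) reveals the points one at a time and keeps a moving barrier above the spectrum. It adapts the barrier method [BSS12, CT18] and the method of characteristics [vSW19] to a matrix that grows by one row and column at each step.

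### 3.3 The limit of all low-degree methods

**Theorem 2 (Low-degree lower bound).** Let Assumptions 1 and 2 hold, with $\lambda<1$. There is $\delta>0$ such that, for all large $p$, every polynomial $F$ of degree at most $p^\delta$ in $(\xi_{ij})_{i<j}$ satisfies
$$|\mathbb E[y_1y_2F]|\le p^{-\delta}\sqrt{\mathbb EF^2}.$$
Consequently $\mathbb E(F-y_1y_2)^2\ge1-p^{-2\delta}$, while the estimator $F=0$ has error $1$.

This is the low-degree estimation criterion of [SW22]. For comparison, power iteration on a polynomial kernel uses degree $O(\log p)$.

The coefficients of $F$ may depend on $\mathcal P_1$ and $\mathcal P_2$. If the data are observed in an unknown, uniformly random basis, the theorem covers all polynomials of degree at most $p^\delta$ in their coordinates. Indeed, averaging such a polynomial over rotations gives a polynomial in the inner products, with the same correlation and no larger second moment.

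The proof (Appendix D) constructs a basis of polynomials that is almost orthonormal under the mixture itself. Its Gram matrix is a sum over diagrams of cumulant tensors. Chains of label correlations form a geometric series that converges when $\lambda<1$. Once these chains are summed, every nontrivial diagram loses a power of $p$ proportional to its size.

Almost orthogonal bases indexed by graphs appear in [JP22, KMW24], and are used for estimation bounds in [CGGV25]. Our bound on tensor networks follows the ordering argument of [MS12].

## 4 Practical consequences: optimality of cubic kernels

**Corollary 1.** Let Assumptions 1 and 2 hold. If $\lambda>1$, the kernel
$$f_*=\frac{s_1}{1+\gamma s_1/\lambda}\,P_1+s_2P_2+s_3P_3\qquad\text{gives}\qquad\frac{(v^{\mathsf T}y)^2}n\to\frac{\lambda(\lambda-1)}{\lambda^2+\gamma^2s_1^3}>0 .$$
If $\lambda\le1$, the limit is zero for every kernel satisfying Assumption 3.

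*Proof.* Put $b=a_1/(1-a_1\gamma g)$. Then $\Lambda'=-g^{-2}+\gamma(b^2+\omega)$ and $\Omega'=-g^{-2}-\gamma^2s_1b^2$. For $f_*$ and $g=1/\lambda$ we get $b=s_1$, $\Omega=0$ and $\Lambda'=\lambda-\lambda^2<0$. Hence $\hat g=1/\lambda$, which gives the first claim.

For any kernel, $\Lambda'(g_*)=0$ and the Cauchy–Schwarz inequality give
$$g_*\Omega(g_*)=1-\sqrt\gamma\,\frac{bs_1+a_2s_2+a_3s_3}{\sqrt{b^2+\omega}}\ge1-\sqrt\lambda .\qquad\square$$

Together with Theorem 2, this identifies $\lambda=1$ as the threshold. The three signals add in squares, as the two data sources do in the contextual block model [DSMM18]. When $\lambda>0$, equality in the last display forces $\omega=a_2^2+a_3^2$, that is, $f$ must be a polynomial of degree at most three.

**Equal means and covariances.** Let $u$ have i.i.d. centered standard exponential entries, let $O$ be any orthogonal matrix, and normalize the points $\pm Ou$, with equally likely signs. The raw classes both have mean zero and identity covariance. Here $\|\Delta_3\|_F^2\sim4p$, so $\lambda=8\gamma/3$. The kernel $P_3$ therefore clusters as soon as $\gamma>3/8$, with squared overlap $1-3/(8\gamma)$. The kernel $P_5$ has the same $(a_1,a_2,\nu)$, and its overlap vanishes for every $\gamma$. So the equivalence classes of [LC19] split once the classes may differ in skewness.

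**Exhaustive search can do better.** Let one raw class be standard Gaussian. Let the other be the same, except that its coordinate along a hidden unit vector $\theta_0$ is uniform on $[-\sqrt3,\sqrt3]$. Then $\lambda=0$, and Theorem 2 applies for every $\gamma$. For a unit vector $\theta$ with $t=\theta^{\mathsf T}\theta_0$,
$$\mathbb E\cos(\theta^{\mathsf T}x)=e^{-1/2}\Big(\pi_1+\pi_2e^{t^2/2}\frac{\sin\sqrt3t}{\sqrt3t}\Big)+o(1).$$
The main term decreases strictly in $|t|\le1$. By symmetrization and contraction, the empirical average is uniformly within $C\gamma^{-1/2}$ of it w.h.p. For large $\gamma$, its minimizer $\theta$ is thus close to $\pm\theta_0$. Since $\sum_ix_ix_i^{\mathsf T}\preceq CnI$, the points with $|\theta^{\mathsf T}x_i|>2$ form a positive fraction of the sample, and nearly all belong to the first class. This procedure depends only on the inner products, so Theorem 2 does not reflect a lack of information.

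## 5 Concluding remarks

For concentrated mixtures, kernels use three moments, and no low-degree rotation-invariant method lowers the threshold by using more.

The results have limits. Theorem 2 concerns polynomials and is not a lower bound for all polynomial-time algorithms. Theorem 1 does not cover discontinuous kernels or $a_1<0$. Normalization discards the lengths of the points, which may be informative. General covariances and more than two classes are not treated.

## A Consequences of the Poincaré inequality

We use three standard facts. The inequality passes to Lipschitz images. Lipschitz functions have exponential tails. For every $q\ge2$,
$$\|h-\mathbb Eh\|_{L^q}\le C_q\big\|\,\|\nabla h\|\,\big\|_{L^q}.\tag{1}$$
In particular, $x^{\mathsf T}x'/\sqrt p$ has bounded moments, uniformly over $x'$ on the sphere.

By [ALPT11], a matrix with $O(p)$ independent columns, of norm at most $\sqrt p$ and with uniformly subexponential one-dimensional marginals, has norm $O(\sqrt p)$ w.h.p. Thus $X=[x_1,\dots,x_n]$ satisfies $\|X\|^2\le Cp$ w.h.p.

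The iteration in the next proof is used in [KS17, LL22].

**Lemma 1.** For $k\ge3$, every flattening of $\kappa_k^a$ has norm at most $C^kk!$. Hence $\|\kappa_k^a\|_F\le C^kk!\sqrt p$.

*Proof.* Let $\mathcal K$ be the cumulant generating function of $\mathcal P_a$. Define symmetric tensors $A_j(x)$ by $e^{u^{\mathsf T}x-\mathcal K(u)}=\sum_j\langle A_j(x),u^{\otimes j}\rangle$. For $j\ge1$ and symmetric $T$, the function $\langle A_j,T\rangle$ is centered, and its $i$-th partial derivative is $\langle A_{j-1},T(e_i,\cdot)\rangle$. Iterating the Poincaré inequality gives $\mathbb E\langle A_j,T\rangle^2\le C_0^j\|T\|_F^2$.

So $B_{jl}=\mathbb E[A_j\otimes A_l]$, viewed as a $p^j\times p^l$ matrix, has norm at most $C_0^{(j+l)/2}$. Moreover,
$$\mathcal K(u+u')-\mathcal K(u)-\mathcal K(u')=\log\Big(1+\sum_{j,l\ge1}\langle B_{jl},u^{\otimes j}\otimes u'^{\otimes l}\rangle\Big).$$
Compare terms of bidegree $(j,l)$, where $j+l=k$. The matrix $\kappa_k^a/(j!\,l!)$ is a combination of at most $2^k$ tensor products of matrices $B$, symmetrized on each side, with coefficients of modulus at most one. Each product has norm at most $C_0^{k/2}$. The Frobenius bound follows from the flattening with $j=1$. $\square$

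*Proof of Remark 1.* Write a raw point as $w=(w_1,w')$. Replace $w_1$ by $\max(w_1,\sqrt p-4\|w'\|)$, which makes the norm at least $\sqrt p/5$, and then rescale. This is a map onto the sphere with an absolute Lipschitz constant. Outside an event of probability $O(e^{-c\sqrt p})$, it equals $\rho w$ with $\rho=\sqrt p/\|w\|$, and there $\rho-1=O(p^{-1/2})$ in every $L^q$.

By Hölder's inequality, the mean and the second moment matrix change by $O(p^{-1/2})$ in norm. By the Poincaré inequality and Lemma 1, whose proof does not use the sphere, $\mathbb E\langle T,w^{\otimes3}\rangle^2\le Cp\|T\|_F^2$. So the third moment changes by $O(1)$ in Frobenius norm. Therefore $\kappa_2^a$ and $\kappa_3^a$ change by $O(1)$ in Frobenius norm, which proves the claims. $\square$

## B Proof of Proposition 1

In Appendices B and C we condition on the labels. Let $x\sim\mathcal P_a$ and $x'\sim\mathcal P_b$ be independent, let $\xi=x^{\mathsf T}x'/\sqrt p$, and write $m_\psi(x')=\mathbb E_x\psi(\xi)$. Since $\|\mathbb Exx^{\mathsf T}\|\le C$,
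$$\|\nabla m_\psi(x')\|^2=\frac1p\|\mathbb E_x[x\psi'(\xi)]\|^2\le\frac Cp\,\mathbb E_x\psi'(\xi)^2 .\tag{2}$$

**Polynomial kernels.** Let $G$ be a standard Gaussian vector and $\phi_k(x)=p^{-k/4}\,\mathbb E_G(x+\imath G)^{\otimes k}$. By Mehler's formula, on the sphere $\langle\phi_k(x),\phi_k(x')\rangle=Q_k(\xi)$, where
$$\sum_k\frac{t^k}{k!}Q_k(\xi)=(1-t^2/p)^{-p/2}\exp\frac{t\xi-t^2}{1-t^2/p}.$$
Hence $Q_k=\sqrt{k!}\,P_k+O(1/p)$ coefficientwise.

The mean $\mathbb E\phi_k$ is a sum, over partitions of the $k$ indices, of tensor products of the $p^{-j/4}\kappa_j^a$. Such a factor has squared norm $O(p^{-1/2})$ for $j\le3$, and $O(p^{-1})$ for $j\ge4$. So, for fixed $k\ge1$,
$$\|\mathbb E\phi_k\|_F^2\le Cp^{-1/2},\qquad \sqrt p\,\mathbb EQ_k(\xi)=1_{k\le3}\frac{\langle\kappa_k^a,\kappa_k^b\rangle}{p^{(k-1)/2}}+o(1).\tag{3}$$
For symmetric $T$ we have $\partial_i\langle\phi_k,T\rangle=kp^{-1/4}\langle\phi_{k-1},T(e_i,\cdot)\rangle$. The Poincaré inequality then gives
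$$\|\operatorname{Cov}\phi_k\|\le Cp^{-1/2}\big(\|\operatorname{Cov}\phi_{k-1}\|+\|\mathbb E\phi_{k-1}\|_F^2\big).$$
Starting from $\|\operatorname{Cov}\phi_1\|\le Cp^{-1/2}$, we obtain
$$\|\operatorname{Cov}\phi_k\|\le C/p,\qquad\operatorname{Var}m_{Q_k}\le Cp^{-3/2}\qquad(k\ge2).\tag{4}$$

By (3), the moments of $\xi$ converge to those of $\zeta$. By (1) and (2), the same holds conditionally on $x'=x_j$, uniformly in $j\le n$. The method of moments gives, for every continuous and polynomially bounded $\psi$,
$$\mathbb E\psi(\xi)\to\mathbb E\psi(\zeta),\qquad\max_j|m_\psi(x_j)-\mathbb E\psi(\zeta)|\to0.\tag{5}$$

**The remainder.** Let $f_2(\xi)=f(\xi)-a_1\xi$. For fixed $L\ge3$, write $f_2=f^L+r$ with $f^L=\sum_{k=2}^La_kQ_k/\sqrt{k!}$. Up to a polynomial with coefficients $O(1/p)$, the remainder $r$ equals $r_L=\sum_{k>L}a_kP_k$. Also $\epsilon_L^2:=\mathbb Er_L'(\zeta)^2\to0$ as $L\to\infty$. We claim that, with $C$ independent of $L$,
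$$\limsup_p\,p\operatorname{Var}m_r\le C\epsilon_L^2,\qquad\limsup_p\sqrt p\,|\mathbb Er(\xi)|\le C\epsilon_L.\tag{6}$$
The first bound follows from (2) and (5).

For the second we use a Stein kernel, as in [CFP19]. The functional $\nabla h\mapsto\operatorname{Cov}(e_i^{\mathsf T}x,h)$ is bounded in $L^2$ by the Poincaré inequality. The Riesz theorem therefore gives a matrix $\tau(x)$ with
$$\mathbb E[(x-\mu_a)h]=\mathbb E[\tau\nabla h],\qquad\mathbb E\tau=I+\kappa_2^a,\qquad\mathbb E\|\tau\|_F^2\le Cp.$$
For $\varphi\in C^2$, it follows that
$$\mathbb E[\xi\varphi(\xi)]=p^{-1/2}\,\mathbb E[\mu_a^{\mathsf T}x'\,\varphi(\xi)]+p^{-1}\mathbb E[x'^{\mathsf T}\tau(x)x'\,\varphi'(\xi)].$$
Given $x$, the variance of $x'^{\mathsf T}\tau x'$ is at most $C\|\tau\|_F^2$. So $x'^{\mathsf T}\tau x'/p$ is within $Cp^{-1/2}$, in $L^2$, of its conditional mean $t(x)$. This mean satisfies $\mathbb Et^2\le C$ and $\mathbb Et=1+O(p^{-1/2})$, because $\operatorname{tr}\kappa_2^a=-\|\mu_a\|^2$. By (2) with $x$ and $x'$ exchanged, $|\operatorname{Cov}(t(x),\varphi'(\xi))|\le Cp^{-1/2}\|\varphi''(\xi)\|_{L^2}$. Therefore
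$$|\mathbb E[\xi\varphi(\xi)-\varphi'(\xi)]|\le Cp^{-1/2}\sum_{j=0}^2\|\varphi^{(j)}(\xi)\|_{L^2}.$$

Take $\varphi(\xi)=\int_0^1\mathbb E\,r_L'(s\xi+\sqrt{1-s^2}\,\zeta)\,ds=\sum_{k>L}a_kP_{k-1}(\xi)/\sqrt k$. It solves $\xi\varphi-\varphi'=r_L$, so $\varphi,\varphi',\varphi''$ are continuous and polynomially bounded. Their Gaussian $L^2$ norms are at most $\epsilon_L$. With (5), this proves (6).

**Conclusion.** Letting $L\to\infty$ in (3), (4) and (6) gives
$$\operatorname{Var}m_{f_2}=o(1/p),\qquad\sqrt p\,\mathbb Ef_2(\xi)=\sum_{k=2}^3a_k\frac{\langle\kappa^a_k,\kappa^b_k\rangle}{\sqrt{k!\,p^{k-1}}}+o(1).$$
The difference $f_2(\xi_{ij})-\hat f_2(x_i,x_j)$ is this mean $\mathbb Ef_2(\xi)$ plus two centered terms of variance $o(1/p)$. The centered terms contribute $o(1)$ to $K$ in Frobenius norm. Expanding the linear part $a_1x_i^{\mathsf T}x_j/p$ gives the remaining terms of $K_I$. The diagonal of $K_I$ is $O(p^{-1/2})$. $\square$

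## C Proof of Theorem 1

Let $H_0$ be the $p\times p$ zero matrix. Obtain the symmetric matrix $H_m$ by bordering $H_{m-1}$ with the vector
$$h_m=p^{-1/2}\big(\sqrt{a_1}\,z_m;\ (\hat f_2(x_m,x_j))_{j<m}\big)$$
and a zero diagonal entry. Let $W$ denote the diagonal matrix, of whatever size is needed, whose first $p$ entries are $a_1$ and whose other entries are $\omega$.

**Lemma 2 (Rows).** After a modification on an event of vanishing probability, the following holds conditionally on the past, uniformly in $m$. The vector $h_m$ is centered, $\|p\operatorname{Cov}h_m-W\|=o(1)$, and for every matrix $A$ and every $q\ge2$,
$$\big\|\,\|Ah_m\|-(\mathbb E\|Ah_m\|^2)^{1/2}\big\|_{L^q}\le C_q\|A\|\,p^{-0.49}.\tag{7}$$

*Proof.* Centering holds by construction. If $\|[x_1,\dots,x_{m-1}]\|^2\le Cp$, then by (2) the Jacobian of $x_m\mapsto h_m$ has norm at most $Cp^{-1/2}(1+\max_{j<m}|f_2'(\xi_{mj})|)$. Thus (1) gives (7).

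Let $a$ be the class of $x_m$. The matrix $p\operatorname{Cov}h_m$ is a principal submatrix of the Gram matrix, in $L^2(\mathcal P_a)$, of the coordinates of $\sqrt{a_1}(x-\mu_a)$ and the functions $\hat f_2(\cdot,x_j)$, $j\le n$. We show that this Gram matrix is $W+o(1)$.

For a unit vector $u$, the Poincaré inequality, (5) and (6) give w.h.p., uniformly in $u$,
$$\Big\|\sum_ju_j\hat r(\cdot,x_j)\Big\|_{L^2}^2\le C\frac{\|X\|^2}p\max_jm_{(r')^2}(x_j)+Cn\max_{a,b}\operatorname{Var}m_r\le C\epsilon_L^2+o(1).$$
It therefore suffices to treat $\chi_j=\widehat{f^L}(\cdot,x_j)$. These are independent, centered, bounded elements of $L^2(\mathcal P_a)$. By (4), their covariance operators have norm $O(p^{-2})$. By (5), $\|\chi_j\|^2\to\sum_{k=2}^La_k^2$ uniformly in $j$.

Let $S_{jk}=1_{j\ne k}\langle\chi_j,\chi_k\rangle$. Then $\mathbb E[S_{jk}^2\mid\chi_j]\le Cp^{-2}$. As in (2), the gradient of $S_{jk}$ in $x_k$ is $O(p^{-1/2})$, so $\mathbb ES_{jk}^6\le Cp^{-3}$. By Cauchy–Schwarz, $\mathbb ES_{jk}^4\le Cp^{-5/2}$. Conditioning on $\chi_j$ and $\chi_l$, we get
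$$\mathbb E[S^2]_{jl}^2\le C(n^2p^{-6}+np^{-4})\quad(j\ne l),\qquad\mathbb E[S^2]_{jj}^2\le C(n^2p^{-4}+np^{-5/2}).$$
Hence $\mathbb E\operatorname{tr}S^4\to0$.

The cross block has columns $\sqrt{a_1}\,b_j$, where $b_j=\mathbb E_x[(x-\mu_a)\chi_j(x)]$. The $b_j$ are independent and centered, with covariance at most $Cp^{-2}I$. Thus $\mathbb E\sum_{j\ne k}(b_j^{\mathsf T}b_k)^2=O(1/p)$ and $\mathbb E\|b_j\|^2=O(1/p)$. The Jacobian of $x_j\mapsto b_j$ is $O(p^{-1/2})$, so $\max_j\|b_j\|\to0$ by (1). The cross block therefore vanishes in norm.

The conditions required at step $m$ depend only on the past, and w.h.p. they hold for all $m$. From their first failure onward, use independent $\mathcal N(0,W/p)$ rows instead. $\square$

For $g_0,g>0$, put
$$D_m(g_0,g)=\operatorname{diag}\Big(\big(\tfrac1{g_0}+a_1g\tfrac mp\big)I_p,\ \big(\tfrac1g+a_1g_0+\omega g\tfrac mp\big)I_m\Big).$$
We use the following identity, where $R=B^{-1}$ and $\sigma=d-h^{\mathsf T}Rh$:
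$$\begin{pmatrix}B&-h\\-h^{\mathsf T}&d\end{pmatrix}^{-1}=\begin{pmatrix}R&0\\0&0\end{pmatrix}+\frac1\sigma\binom{Rh}{1}\binom{Rh}{1}^{\mathsf T}.\tag{8}$$

**Lemma 3 (Barrier).** For all $g_0,g,\varepsilon>0$, w.h.p. $H_m\preceq D_m(g_0,g)+\varepsilon I$ for every $m\le n$.

*Proof.* Increase $a_1$ and $\omega$ slightly in $W$ and $D_m$, leaving the $h_m$ unchanged. We may then assume that $W\succeq cI$ and $\operatorname{Cov}h_m\preceq(1-\theta)W/p$ for some $\theta\in(0,1)$.

Let $\eta=p^{-0.6}$ and $B_0=I/g_0$. Given $B_{m-1}\succ0$, let $\iota_m$ be the indicator of $\lambda_{\min}(B_{m-1})<\eta$, and set
$$R_m=(B_{m-1}+gW/p+\eta\iota_mI)^{-1}.$$
Obtain $B_m$ by bordering $R_m^{-1}$ with $-h_m$ and the diagonal entry $d_m=1/g+a_1g_0+\omega gm/p+2\varepsilon$. Write
$$\Phi_m=\operatorname{tr}WB_m^{-1},\qquad Y_m=h_m^{\mathsf T}R_mWR_mh_m,\qquad V_m=\tfrac1p\operatorname{tr}(WR_m)^2.$$
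We prove by induction that $B_m\succ0$ and $\Phi_m\le p(a_1g_0+\varepsilon)+\omega gm$, stopping the construction at the first failure.

Assume this holds at step $m-1$. Then $\|R_m\|\le p^{0.6}$ and $V_m\le Cp^{0.6}$. By (7), with conditional probability $1-O(p^{-2})$,
$$h_m^{\mathsf T}R_mh_m\le\Phi_{m-1}/p+o(1),\qquad Y_m\le p^{0.7}.$$
The Schur complement in (8) is then at least $1/g$. Hence $B_m\succ0$ and $\Phi_m\le\operatorname{tr}WR_m+g(\omega+Y_m)$.

Next, $B_{m-1}^{-1}-R_m\succeq R_m(gW/p+\eta\iota_mI)R_m$, and $\|R_m\|\ge1/(3\eta)$ when $\iota_m=1$. Summing over the steps gives
$$\Phi_m+\frac c\eta\sum_{j\le m}\iota_j\le pa_1g_0+\omega gm+g\sum_{j\le m}\big(Y_j\wedge p^{0.7}-V_j\big).$$
Conditionally on the past, $\mathbb EY_j\le(1-\theta)V_j$. Also $e^t\le1+(1+\theta)t$ on $[0,\theta]$. So the exponential of $\theta p^{-0.7}$ times the last sum is a supermartingale, and w.h.p. that sum never exceeds $p^{0.8}$.

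This closes the induction and gives $\eta\sum_j\iota_j\le Cp\eta^2\to0$. Finally, $B_m+H_m$ is diagonal and at most $D_m+(2\varepsilon+o(1))I$. $\square$

Now fix $g<g_*$, let $g_0=1/(1-a_1\gamma g)$, and redefine $B_m=D_m(g_0,g)-H_m$. Note that
$$D_n=\operatorname{diag}\big(I_p,(\Lambda(g)+a_1)I_n\big)+o(1).$$

**Lemma 4 (Resolvent).** W.h.p. $B_n\succeq cI$. For deterministic $u=(u_0;u_1,\dots,u_n)$, with $u_0\in\mathbb R^p$, $\|u_0\|\le C$ and $|u_j|\le Cp^{-1/2}$ for $j\ge1$,
$$u^{\mathsf T}B_n^{-1}u=g_0\|u_0\|^2+g\sum_{j\ge1}u_j^2+o(1).$$

*Proof.* Choose $g'\in(g,g_*)$, and $g_0'$ slightly larger than $1/(1-a_1\gamma g')$. Since $\Lambda(g')<\Lambda(g)$, we have $D_m(g_0,g)-D_m(g_0',g')\succeq2cI$ for $m=n$. Both diagonal values of this difference are nonincreasing in $m$, so the bound holds for all $m\le n$. Lemma 3 gives $B_m\succeq cI$ for all $m$, w.h.p.

The matrix $B_m$ borders $B_{m-1}+gW/p$. Define $R_m,Y_m,V_m,\Phi_m$ as before, with $\iota_m=0$, and let $\sigma_m\ge c$ be the Schur complement. Put $e_m=\Phi_m/p-a_1g_0-\omega gm/p$. By Lemma 2 and (8), uniformly in $m$,
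$$\sigma_m=\frac1g-e_{m-1}+o(1),\qquad Y_m=V_m+o(1),\qquad e_m-e_{m-1}=\frac{(\omega+V_m)(\sigma_m^{-1}-g)+o(1)}p .$$
Thus $|e_m-e_{m-1}|\le C(|e_{m-1}|+o(1))/p$. Since $e_0=0$, Grönwall's lemma gives $\sigma_m^{-1}\to g$ uniformly.

Let $\rho_m$ be the quadratic form of $B_m^{-1}$ at $(u_0;u_1,\dots,u_m)$, and let $w_m=R_m(u_0;u_1,\dots,u_{m-1})$. By (8),
$$\rho_m-\rho_{m-1}=\sigma_m^{-1}(u_m+w_m^{\mathsf T}h_m)^2-\frac gp\,w_m^{\mathsf T}Ww_m+O(p^{-2}).$$
Stop when $B_{m-1}\succeq cI$ first fails, so that $w_m$ is bounded and determined by the past. The square has conditional mean $u_m^2+w_m^{\mathsf T}Ww_m/p+o(1/p)$, and conditional variance $O(p^{-1.96})$ by (7). Its fluctuations therefore sum to $o(1)$. Summing from $\rho_0=g_0\|u_0\|^2$ proves the lemma. $\square$

**End of the proof.** We may assume that $\mathbf 1^{\mathsf T}y=o(n)$ and $\|y\|^2\sim n$. Let $Z=[z_1,\dots,z_n]$, let $N$ be the lower right $n\times n$ block of $H_n$, and let $s=a_2s_2+a_3s_3$.

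As in Remark 2, $\mathbf 1^{\mathsf T}K_N\mathbf 1/n\to0$. So subtracting the average entry removes the term of $K_I$ proportional to $\mathbf 1\mathbf 1^{\mathsf T}$. Proposition 1 and Assumption 2 then give, in operator norm,
$$\bar K=N+\frac{a_1}p(Z+\Delta_1y^{\mathsf T})^{\mathsf T}(Z+\Delta_1y^{\mathsf T})-a_1I+\frac sp\,yy^{\mathsf T}+o(1).$$
Up to $o(1)$, the matrix $\Lambda(g)I-\bar K$ is therefore the Schur complement of the upper left block in
$$B_n-ew^{\mathsf T}-we^{\mathsf T}-\gamma s\,ee^{\mathsf T},\qquad e=(0;\,y/\sqrt n),\quad w=(\sqrt{a_1\gamma}\,\Delta_1;\,0).$$

By Lemma 4 and polarization, $B_n^{-1/2}e$ and $B_n^{-1/2}w$ are asymptotically orthogonal, with squared norms $g$ and $\beta=a_1\gamma s_1g_0$. After conjugation by $B_n^{-1/2}$, the last matrix is thus, up to $o(1)$, the direct sum of an identity matrix and
$$\begin{pmatrix}1-\gamma sg&-\sqrt{g\beta}\\-\sqrt{g\beta}&1\end{pmatrix},$$
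whose determinant is $g\Omega(g)$. Hence, whenever $g<g_*$ and $\Omega(g)\ne0$, w.h.p. exactly $1_{\Omega(g)<0}$ eigenvalues of $\bar K$ exceed $\Lambda(g)$, and
$$\tfrac1n\,y^{\mathsf T}(\Lambda(g)I-\bar K)^{-1}y\to1/\Omega(g).\tag{9}$$

Suppose $\Omega(g_*)<0$. Then one eigenvalue tends to $\Lambda(\hat g)$, and the others are at most $\Lambda(g_*)+o(1)$. Multiplying (9) by $\Lambda(g)-\Lambda(\hat g)$ and letting $g\uparrow\hat g$ gives the overlap.

Suppose $\Omega(g_*)\ge0$. Then $\lambda_{\max}(\bar K)\le\Lambda(g_*)+o(1)$. On the event $\lambda_{\max}(\bar K)\le\Lambda(g_*)-\varepsilon$, the left side of (9) is uniformly Lipschitz in $\Lambda(g)$. The right side is not, because $\Lambda'(g_*)=0$. So this event has vanishing probability, and $\lambda_{\max}(\bar K)\to\Lambda(g_*)$. Now (9) gives
$$(v^{\mathsf T}y)^2/n\le\big(\Lambda(g)-\Lambda(g_*)\big)/\Omega(g)+o(1).$$
The numerator is $O((g_*-g)^2)$ and the denominator is at least $c(g_*-g)$. Let $g\uparrow g_*$. $\square$

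## D Proof of Theorem 2

### D.1 A basis adapted to the mixture

Let $D=\lfloor p^\delta\rfloor$, with $\delta$ small. Introduce formal variables $J_{ij}=J_{ji}$, with $J_{ii}=0$. Give the polynomials in $J$ the inner product $\langle J^\alpha,J^\beta\rangle=\alpha!\,1_{\alpha=\beta}$. Then $\partial_{ij}=\partial/\partial J_{ij}$ is adjoint to multiplication by $J_{ij}$; we set $\partial_{ii}=0$. Let $\mathcal F$ be the space of polynomials of degree at most $D$. Every power series $U(J)$ defines an operator $U(\partial)$ on $\mathcal F$.

With independent standard Gaussian vectors $G_i$, define the formal series
$$\mathcal H(J)=\mathbb E_G\exp\sum_{i<j}\frac{J_{ij}}{\sqrt p}(x_i+\imath G_i)^{\mathsf T}(x_j+\imath G_j),\qquad\frac{\mathcal H(J)}{\mathbb E\mathcal H(J)}=\sum_\alpha\Psi_\alpha\frac{J^\alpha}{\alpha!}.$$
By Wick's formula and $\|x_i\|^2=p$, each $\Psi_\alpha$ equals $\xi^\alpha$ plus a polynomial of lower degree in $(\xi_{ij})_{i<j}$. So every $F$ in the theorem can be written as $\sum_{|\alpha|\le D}c_\alpha\Psi_\alpha$. Equivalently,
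$$F=\langle\hat F,\mathcal H/\mathbb E\mathcal H\rangle,\qquad \hat F=\sum_\alpha c_\alpha J^\alpha\in\mathcal F.$$

The two expectations in the theorem are thus governed by the series
$$\frac{\mathbb E[\mathcal H(J)\mathcal H(J')]}{\mathbb E\mathcal H(J)\,\mathbb E\mathcal H(J')}=\exp\Big(\sum_{i<j}J_{ij}J'_{ij}+R(J,J')\Big),\qquad\frac{\mathbb E[y_1y_2\mathcal H(J)]}{\mathbb E\mathcal H(J)}=R_{12}+R_1R_2.\tag{10}$$
The first identity defines $R$. In the second, $R_1,R_2,R_{12}$ are the coefficients of $h_1,h_2,h_1h_2$ in $\log\mathbb E[e^{h_1y_1+h_2y_2}\mathcal H(J)]$.

### D.2 Diagrams

Write $\bar\kappa(u)=\sum_{k\ge1}\langle\bar\kappa_k,u^{\otimes k}\rangle/k!$, define $\Delta(u)$ likewise, and let $\psi(t)=\log\mathbb Ee^{ty_1}$. Then $\psi'(0)=0$, $\psi''(0)=1$ and $|\psi^{(r)}(0)|\le C^rr!$. For one sample, the joint cumulant generating function of $(x+\imath G,\ x+\imath G',\ y)$ at $(u,u',h)$ is
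$$u^{\mathsf T}u'+\bar\kappa(u+u')+\psi\big(h+\Delta(u+u')\big).$$

Expand $\mathbb E[e^{h_1y_1+h_2y_2}\mathcal H(J)\mathcal H(J')]$, to first order in each $h_i$, by the moment–cumulant formula. Draw a red edge for each factor $J$, a blue edge for each factor $J'$, and a *mark* for $y_1$ or $y_2$. The half-edges and marks are partitioned into *sites*, one for each cumulant. The three terms above give three kinds of site:

* a single *node* carrying the matrix $I$, with one red and one blue half-edge;
* a single node carrying $\bar\kappa_k$, with $k$ half-edges;
* a *bundle* of $r$ nodes carrying $\Delta_{k_1},\dots,\Delta_{k_r}$. An unmarked bundle has $r\ge2$ and coefficient $\psi^{(r)}(0)$. A marked bundle has $r\ge1$ and coefficient $\psi^{(r+1)}(0)$.

The connected components of the graph of nodes and edges are called *networks*. The *value* $\operatorname{val}\beta$ of a network $\beta$ is the full contraction of its tensors along its edges.

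Mixed cumulants of different samples vanish, so each site carries one sample index. A diagram contributes the product of four factors:

* the coefficients of its bundles;
* the values of its networks;
* the reciprocal of its number of automorphisms;
* the sum, over all assignments of indices to sites, of $\prod_{\rm red}(J_{ij}/\sqrt p)\prod_{\rm blue}(J'_{ij}/\sqrt p)$.

Marked sites have the prescribed index $1$ or $2$, and different sites may share an index. Since $J_{ii}=0$, no edge has both ends in one site.

Taking the logarithm selects the diagrams that are connected as graphs on sites. Two $I$-nodes joined by one red and one blue edge form the *trivial* diagram, which contributes $\sum_{i<j}J_{ij}J_{ij}'$. Therefore $R$ is the sum of the nontrivial, connected, unmarked diagrams that use both colors. The series $R_1,R_2,R_{12}$ are sums of connected red diagrams with marks.

Call a site *pinned* if it is marked or meets both colors. Every diagram just listed has a pinned site.

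### D.3 Summing the chains

A *link* is a network made of two $\Delta_k$-nodes joined by $k\le3$ edges of one color. The links between indices $i$ and $j$ contribute
$$\Theta_{ij}(J)=\sum_{k=1}^3\frac{\|\Delta_k\|_F^2}{k!\,p^{k/2}}J_{ij}^k=\frac1{\sqrt p}\sum_{k=1}^3(s_k+o(1))\frac{J_{ij}^k}{\sqrt{k!}},$$
where the factor $k!$ accounts for permutations of the parallel edges.

A *chain* is a maximal sequence of links in which consecutive links meet at an unpinned bundle of exactly two nodes. It has a single color. Because the diagram is connected and has a pinned site, each chain has two end nodes, possibly in the same site.

Replace each chain by one special edge between two nodes of degree one, regarded as a network of value $1$. We call the result a *reduced diagram*. Summing over all chains gives the special edge the factor
$$\Xi_{ij}=\sum_{\ell\ge1}[\Theta^\ell]_{ij}$$
in place of $J_{ij}/\sqrt p$. By the orbit–stabilizer formula, the remaining symmetry factor is that of the reduced diagram, so it is at most one.

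The next lemma is the only place where $\lambda<1$ is used.

**Lemma 5.** For $O_{ij}=\partial_{ij}/\sqrt p$, and for $O_{ij}=\Xi_{ij}(\partial)$,
$$\sum_{i,j}\|O_{ij}\Phi\|^2\le\frac{CD^3}p\|\Phi\|^2\qquad(\Phi\in\mathcal F).\tag{11}$$

*Proof.* In the monomial basis one checks that $\sum_{i,j}\|\partial_{ij}^k\Phi\|^2\le2D^k\|\Phi\|^2$. This proves (11) for $\partial_{ij}/\sqrt p$ and for $\theta_{ij}=\Theta_{ij}(\partial)$.

We now bound the matrix of operators $\theta=(\theta_{ij})$ on $\mathcal F^n$, through its adjoint. Expand $\sum_j\|\sum_i\theta_{ij}^*\Phi_i\|^2$. For $i\ne l$, the operators $\theta_{lj}$ and $\theta_{ij}^*$ involve different variables and commute. So the off-diagonal terms total
$$\sum_j\sum_{i\ne l}\langle\theta_{lj}\Phi_i,\theta_{ij}\Phi_l\rangle\le\sum_{i,j,l}\|\theta_{lj}\Phi_i\|^2\le\frac{CD^3}p\sum_i\|\Phi_i\|^2 .$$

For the diagonal terms, split $\Phi_i=\Phi_{ij}^0+\Phi_{ij}^1$, where $\Phi_{ij}^0$ collects the monomials not containing $J_{ij}$. Then
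$$\|\theta_{ij}^*\Phi^0_{ij}\|^2\le\frac{\lambda+o(1)}n\|\Phi_i\|^2,\qquad\|\theta_{ij}^*\Phi^1_{ij}\|^2\le\frac{CD^3}p\|\Phi_{ij}^1\|^2,\qquad\sum_j\|\Phi^1_{ij}\|^2\le D\|\Phi_i\|^2 .$$
For $\delta<1/4$, it follows that $\|\theta\|\le\sqrt\lambda+o(1)$, which stays below one.

For each $j$, the vector $(\Xi_{ij}(\partial)\Phi)_i$ is the image of $(\theta_{ij}\Phi)_i$ under $(I-\theta)^{-1}$. Thus (11) for $\theta$ implies (11) for $\Xi$. $\square$

### D.4 Power counting

**Lemma 6.** Consider a nontrivial connected reduced diagram in (10), with $e$ edges, $m$ sites and $t\ge1$ pinned sites. There is $c_0>0$, depending only on $\epsilon$, such that
$$p^{(m-t-e)/2}\prod_\beta|\operatorname{val}\beta|\le(Ce)^{Ce}p^{-c_0e}.$$

*Proof.* We omit the constants from Lemma 1 and from the assumptions; their product is at most $(Ce)^{Ce}$.

Let $b_\beta$ be the cycle rank (edges minus nodes plus one) of the network $\beta$. Let $B\ge0$ be the cycle rank of the bipartite multigraph in which each node joins its site to its network. Counting gives $e-m+1=B+\sum_\beta b_\beta$. The quantity to be bounded is therefore
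$$p^{(1-t-B)/2}\prod_\beta w_\beta,\qquad w_\beta=p^{-b_\beta/2}|\operatorname{val}\beta|.\tag{12}$$

*Step 1: one network.* Call a network *exceptional* if it consists of two nodes joined by two or three edges. Define its *defect* $d_\beta$ as follows.

* For an exceptional network, $d_\beta=1$ if its nodes are $\bar\kappa_k$ and $\Delta_k$, and $d_\beta=0$ otherwise.
* For any other network, $d_\beta$ is the sum of $b_\beta$, the number of nodes of degree two, and the number of $\bar\kappa_1$-nodes.

Let $i_\beta$ count the $I$-nodes, and let $\epsilon'=\min(\epsilon,1/20)$. We claim that
$$w_\beta\le p^{\,i_\beta/4-\epsilon'd_\beta}.\tag{13}$$
For exceptional networks this follows from Cauchy–Schwarz, Lemma 1 and Assumption 2. For a single edge it is immediate.

For any other network, orient the edges acyclically and contract the nodes in a compatible order. Each node acts through its flattening from incoming to outgoing edges. A source or sink contributes its Frobenius norm instead. The resulting factors are:

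* $p^{-1/4}$ for a node of degree two, times $p^{1/4}$ if it is an $I$-node;
* $p^{-\epsilon}$ for a $\bar\kappa_1$-node, and $1$ for every other node;
* a further $p^{1/2}$ for each source or sink of degree at least two.

Let $s$ be the number of these sources and sinks, and let $c_\beta$ be $b_\beta/2$ plus a quarter of the number of nodes of degree two. It suffices to find an orientation with $s/2\le\frac45c_\beta$.

A 2-connected graph has an acyclic orientation in which any two prescribed vertices are the only source and the only sink [LEC67]. If $\beta$ is a single block, this gives $s=2$. Moreover $c_\beta\ge5/4$, because the only loopless blocks with a cycle and $c_\beta<5/4$ are the exceptional ones.

If $\beta$ has several blocks, start from a non-cut vertex of a leaf block. Orient each block from its entry vertex toward a further cut vertex, or toward any other vertex if there is none. There is then exactly one source or sink in each leaf block, and none elsewhere. If that leaf block is a bridge, the vertex has degree one and does not count in $s$. Otherwise the block has cycle rank at least two, or it is a cycle containing a non-cut node of degree two. In both cases it contributes at least $3/4$ to $c_\beta$. Thus $s/2\le\frac23c_\beta$, and (13) is proved.

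Put $d=\sum_\beta d_\beta$ and $i=\sum_\beta i_\beta$. Note that $i\le t$.

*Step 2: $e\le C(t+B+d)$.* Let $\mathcal G$ be the graph on sites obtained by merging the parallel edges of each exceptional network. It has at least $e/3$ edges. Its cycle rank is $B$ plus the sum of $b_\beta$ over the non-exceptional networks, hence at most $B+d$. Consider an unpinned site of degree at most two in $\mathcal G$.

Suppose first that it is a single node. If its network is not exceptional, the node is counted in $d$. If its network is exceptional, the other node must be a $\Delta$-node; otherwise the network would be the whole diagram, and no site would be pinned. So that network has defect one.

Suppose next that it is a bundle. It then has exactly two nodes, and one of them is not the end of a chain. If this node lies in an exceptional network, that network has one color and is not a link, so it has defect one. Otherwise the node carries $\Delta_1$, and its neighbor does not. That neighbor is either counted in $d$ or has degree at least three.

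Thus, apart from $O(t+d)$ sites, every site of $\mathcal G$ either has degree at least three, or has degree two and is adjacent to a site of degree at least three. Since $\sum(\deg-2)\le2(B+d)$, the degrees of the sites of degree at least three sum to $O(t+B+d)$. The bound on $e$ follows.

*Step 3: the exponent is at most $-c(t+B+d)$.* By (12) and (13), the exponent of $p$ is at most
$$(1-t-B)/2+i/4-\epsilon'd.$$
If $t+2B\ge3$, this is at most $-(t+2B)/12-\epsilon'd$. Two cases remain, both with $B=0$.

Let $t=2$. The exponent is at most $(i-2)/4-\epsilon'd$, which suffices unless $i=2$ and $d=0$. In that case each $I$-node lies in an exceptional network. The other node of that network meets both colors, so it is the second $I$-node. The diagram is then trivial, which is excluded.

Let $t=1$. If $i=1$, the $I$-node separates the red edges from the blue ones, so its two edges are bridges. Deleting it and merging these edges leaves $w_\beta$ unchanged, and produces a non-exceptional network of defect $d_\beta-1$. So, whether $i=0$ or $i=1$, the exponent is at most $-\epsilon'(d-i)$.

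Now either some non-exceptional network has a cycle, or $\mathcal G$ is a tree. A tree has an unpinned leaf. By Step 2, this leaf is a $\bar\kappa_1$-node or lies in an exceptional network of defect one. In every case $d\ge i+1$, so $d-i\ge(1+d)/3$.

Steps 2 and 3 together prove the lemma. $\square$

### D.5 Conclusion

For a family $U=(U_r)$ of power series, let $[U]^2$ be the supremum of $\sum_r\|U_r(\partial)\Phi\|^2$ over unit vectors $\Phi\in\mathcal F$.

Take a reduced diagram in $R$, and fix the indices $\mathbf i\in[n]^t$ of its pinned sites. Every other site has a single color, so the sum over indices factorizes as $\sum_{\mathbf i}U_{\mathbf i}(J)V_{\mathbf i}(J')$.

Apply Cauchy–Schwarz to the sum over the unpinned red sites. Every red or pinned site meets a red edge, so we may then enlarge the sum by letting the endpoints of all red edges vary independently. Now apply (11) once for each edge. Doing the same for blue gives
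$$[U]\,[V]\le n^{(m-t)/2}(CD^3/p)^{e/2}.$$
For a marked diagram, the same argument bounds the operator norm of its index sum by the same quantity.

There are at most $(Ce)^{Ce}$ reduced diagrams with $e$ edges, and the product of the bundle coefficients of each is at most $(Ce)^{Ce}$. Only $e\le2D$ matters, because each edge lowers the degree. By Lemma 6, the sum of all these bounds, with their scalar factors, is at most
$$\eta=\sum_{e=1}^{2D}(CD)^{Ce}p^{-c_0e}.$$
If $\delta$ is small enough, then $\eta\le p^{-c_0/2}$ for large $p$.

Hence $R_1(\partial)$, $R_2(\partial)$ and $R_{12}(\partial)$ have norm at most $\eta$, and (10) gives
$$|\mathbb E[y_1y_2F]|=|\langle(R_{12}+R_1R_2)(\partial)\hat F,\,1\rangle|\le(\eta+\eta^2)\|\hat F\|.$$

In each diagram of $R$, share the scalar factor between $U$ and $V$ so that $[U]=[V]$. Then merge the families of all the diagrams. Up to terms that vanish on $\mathcal F$, we obtain $R=\sum_rU_r(J)V_r(J')$ with $[U]^2,[V]^2\le\eta$. The series $\exp\sum_{i<j}J_{ij}J'_{ij}$ reproduces the inner product, so (10) gives
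$$\mathbb EF^2=\sum_{q\ge0}\frac1{q!}\sum_{r_1,\dots,r_q}\big\langle(U_{r_1}\cdots U_{r_q})(\partial)\hat F,\ (V_{r_1}\cdots V_{r_q})(\partial)\hat F\big\rangle .$$
The term $q=0$ equals $\|\hat F\|^2$. By Cauchy–Schwarz, the $q$-th term has modulus at most $\eta^q\|\hat F\|^2/q!$. Therefore $\mathbb EF^2\ge(2-e^\eta)\|\hat F\|^2$.

Combining the two estimates, $|\mathbb E[y_1y_2F]|\le2\eta\sqrt{\mathbb EF^2}$ for large $p$. Decreasing $\delta$ if necessary proves Theorem 2. $\square$
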